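\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bfh}{\mathbf{h}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\bfr}{\mathbf{r}}
\newcommand{\bfd}{\mathbf{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\err}{\mathcal{E}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}

\begin{document}
\title{The lifetime of spatial averaging for nonlinear stochastic models with local and mean field interactions}
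\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spatial averaging estimates the statistics of a large homogeneous stochastic system from a single simulation. For diffusions on a ring of $N$ sites with nearest neighbor and mean field interactions, Chen, Majda and Tong proved that it is consistent at every fixed time, and saw it fail at later times in experiments. This article determines for how long consistency can be guaranteed. The observables and the mean field are bounded and Lipschitz, and the mean field acts in the directions of the additive noise, with strength $\alpha$ in units of that noise. The local dynamics may be unstable. We show that fluctuations of the spatial average grow at a rate of at most $(1+o(1))\alpha\sqrt{c/\pi}$ as $\alpha\to0$, where $c$ bounds the speed at which the local dynamics propagates perturbations. Hence, when $\alpha\to0$ and $\alpha N\to\infty$, one simulation is consistent up to any fixed fraction of the time $\frac1{2\alpha}\sqrt{\pi/c}\,\log(\alpha N)$. The constant is optimal: it is attained by a linear activator--inhibitor medium with tuned damping. Without local coupling, the optimal rate for small $\alpha$ is only $(1+o(1))\alpha^2/\pi$. The proofs use a closure estimate for the mean field whose error grows polynomially in time. For the FitzHugh--Nagumo lattice with any positive diffusion coefficient and a small linear mean field of strength $w$, the same method gives consistency up to an explicit multiple of $w^{-1}\log N$.
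\end{abstract}

\section{Introduction}
Stochastic models of excitable media contain so many variables that only a few simulations can be afforded. When the model is invariant under translations, each site of one simulation is a sample from the same distribution, and an average over space can replace an average over repeated experiments \cite{CM17}. This strategy works as long as distant sites are nearly uncorrelated. Two mechanisms create correlation. Local interaction carries it from each site to the next, and mean field interaction gives all sites a common random forcing.

Chen, Majda and Tong \cite{CMT} treated both mechanisms for nonlinear diffusions on a ring of $N$ sites. By comparison with a linear surrogate, they bounded the covariance of two sites by a local term, which decays exponentially with the distance, and a global term of order $1/N$. It follows that the variance of the spatial average is at most of order $e^{Ct}/N$. The exponent is governed by the sum of the expansion rate of the local dynamics and the Lipschitz constant of the mean field. If this sum is negative, the bound is uniform in time, but this never happens for their main example, the FitzHugh--Nagumo (FHN) model. If the local expansion rate is positive, the guarantee expires at a fixed multiple of $\log N$, however weak the mean field is. Their experiments show that spatial averaging does eventually fail in some regimes, and that moderate diffusion and a moderate mean field together are more harmful than either one alone \cite[Section 4.2.3]{CMT}.

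Other results treat one mechanism at a time, or a fixed time interval. For local interaction alone, see the correlation estimates of \cite{LRW}. A law of large numbers on fixed time intervals for a chain with both interactions is proved in \cite{DFI}. Without local coupling, entropy methods give bounds whose growth depends on the size of a bounded interaction \cite{JW,Lac}. The closest to this article is \cite[Corollary 2.6]{Lac}. For unit noise and an interaction bounded by $\alpha$, it bounds the variance by $e^{6\alpha^2t}/N$ up to a polynomial in $t$, whatever the single site drift. That argument uses exchangeability and a product reference measure, and local coupling destroys both. Bounds that are uniform in time are known for mean field systems under confinement and smallness conditions \cite{BD,CL}. Numerical work on coupled maps has also indicated that collective variables can separate much more slowly than individual ones \cite{SK}.

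We ask the following question: \emph{for how long can one simulation replace an ensemble, and how do the two interactions combine to set this time?} We answer it for bounded Lipschitz observables and a bounded Lipschitz mean field that acts in the directions of the noise. Let $\alpha$ be the strength of the mean field relative to the noise, and let $c$ be a propagation speed of the local dynamics. For small $\alpha$, the lifetime in the worst case is of order
\begin{equation}\label{eq:Tstar}
T_*=\frac1{2\alpha}\sqrt{\frac\pi c}\,\log(1+\alpha N),
\end{equation}
and it is asymptotic to $T_*$ when $\alpha\to0$ and $\alpha N\to\infty$. Local instability enters only through $c$. Without local coupling, the corresponding time for small fixed $\alpha$ and large $N$ is close to $\frac{\pi}{2\alpha^2}\log N$. Thus local coupling can change the effect of a weak mean field from second order in $\alpha$ to first order. In the uncoupled case our bound replaces the exponent $6\alpha^2$ above by any number larger than $2\alpha^2/\pi$, although \cite{Lac} allows more general interactions and controls a stronger distance.

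The analysis has two parts. The first bounds the response of the medium to a uniform forcing by a Cameron--Martin shift inside the backward light cone of one site. It combines finite propagation speed in the sense of Lieb and Robinson \cite{LR} with a change of measure of the kind used for fluctuation--response inequalities \cite{DS}. The second part shows that the realized mean field may be treated as an external forcing, although it depends on the noise and trajectories may separate exponentially. For this we remove two windows of sites from the mean field. Removing a few particles by a partial Girsanov transform is an idea of \cite{JTT}, and resampling distant noise appears in \cite{LRW}. The argument was also suggested by the principle that noisy answers prevent overfitting in adaptive data analysis \cite{BNS}. The lower bounds use the familiar amplification of sampling fluctuations by an unstable mean field, as in \cite{HN}. What has to be found there is a medium that attains the upper bound.

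Section \ref{sec:main} describes the model and the main results, and Section \ref{sec:analysis} presents the estimates behind them. Section \ref{sec:examples} discusses the extremal medium and the FHN model. Conclusions follow in Section \ref{sec:conc}, and all proofs are given in the appendices.

\section{Problem setup and main results}\label{sec:main}
Let $N\geq3$, let indices be taken modulo $N$, and let $\bfd(i,j)$ be the distance on the ring. The blocks $\bfx_i(t)\in\reals^q$ solve
\begin{equation}\label{eq:model}
d\bfx_i=\bff(t,\bfx_{i-1},\bfx_i,\bfx_{i+1})\,dt+\Sigma\big(\bfm(t)\,dt+d\bfw_i\big),\qquad
\bfm(t)=\frac\alpha N\sum_{j=1}^N\bfh(\bfx_j(t)).
\end{equation}
Here $\alpha\geq0$, the $\bfw_i$ are independent standard Wiener processes in $\reals^q$, and the constant matrix $\Sigma$ may be singular. The initial blocks are i.i.d.\ Gaussian, possibly deterministic, and independent of the noise. The estimator of $\E g(\bfx_1(t))$ is
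\[
\hat g_N(t)=\frac1N\sum_{i=1}^Ng(\bfx_i(t)).
\]
It is unbiased, so its mean square error is its variance. We make two assumptions.
\begin{enumerate}[({A}1)]
\item The function $\bff$ and its first derivatives in the state are continuous. At all times and states, $\langle z,\nabla_{\bfx_i}\bff\,z\rangle\leq\lambda_0\|z\|^2$ for $z\in\reals^q$, and $\|\nabla_{\bfx_{i\pm1}}\bff\|\leq\lambda_F$.
\item We have $|g|\leq1$ and $\|\bfh\|\leq1$, and the functions $g$, $\bfh$ and $\alpha\bfh$ are $\Lambda$-Lipschitz.
\end{enumerate}
Assumption (A1) is that of \cite{CMT}, taken uniformly in time, and no sign or smallness is imposed. If $\Sigma$ is invertible, every bounded Lipschitz mean field of the type in \cite{CMT} can be written as in \eqref{eq:model}.

Write $\bff_i(t,\bfx)=\bff(t,\bfx_{i-1},\bfx_i,\bfx_{i+1})$. We say that $c>0$ is a \emph{propagation speed}, with constants $K,\beta>0$, if the following holds. Whenever continuous paths $\bfy,\bfz$ and locally bounded functions $\bfr_i$ satisfy
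\[
\bfy_i(t)-\bfz_i(t)=\int_0^t\big(\bff_i(s,\bfy(s))-\bff_i(s,\bfz(s))+\bfr_i(s)\big)ds\qquad\text{for all }i,t,
\]
they also satisfy
\begin{equation}\label{eq:speed}
\|\bfy_i(t)-\bfz_i(t)\|\leq K\sum_j\int_0^te^{\beta(c(t-s)-\bfd(i,j))}\|\bfr_j(s)\|\,ds.
\end{equation}
This is not an additional restriction, because Lemma \ref{lem:speed} derives a speed from (A1). We fix any valid $(c,K,\beta)$. The \emph{structural constants} are $q,\lambda_0,\lambda_F,\Lambda,\Sigma,c,K,\beta$ and the initial covariance. The letter $C$ denotes numbers that depend only on them, and never on $N$, $t$ or $\alpha$. Subscripts indicate further dependence. Finally, put
\[
\ell=1+t+\log N,\qquad \err=\frac{\ell\,(1+\alpha\ell)^2}{N}.
\]

\begin{thm}\label{thm:main}
Assume (A1) and (A2). For every $\delta\in(0,1]$ and all $N,t,\alpha$,
\begin{equation}\label{eq:main}
\var\hat g_N(t)\leq C_\delta\,\err\,e^{2\gamma t},\qquad \gamma=(1+\delta)\,\alpha\sqrt{c/\pi}+C_\delta\alpha^2.
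\end{equation}
The same bound holds for $|\cov(g(\bfx_i(t)),g(\bfx_j(t)))|$ when $\bfd(i,j)\geq C\ell$. If $\lambda_F=0$, both statements hold with $\gamma=(1+\delta)\alpha^2/\pi$.
\end{thm}

In contrast with the exponent of the linear surrogate, $\gamma$ vanishes with the mean field even when the local dynamics is expanding.

\subsection{Lifetime of the spatial averaging strategy}
At $\alpha=0$, define $T_*$ in \eqref{eq:Tstar} by continuity, so that it is proportional to $N$.

\begin{cor}\label{cor:life}
Consider a sequence of models satisfying (A1) and (A2), with $N\to\infty$, $\alpha=\alpha_N\in[0,1]$ and common structural constants. Let $\delta\in(0,1)$. Then $\sup_{t\leq t_N}\var\hat g_N(t)\to0$ in each of the following cases.
\begin{enumerate}[(1)]
\item $t_N=o(T_*)$.
\item $t_N=(1-\delta)T_*$, $\alpha N\to\infty$ and $\alpha\leq\alpha_\delta$, where $\alpha_\delta>0$ depends only on $\delta$ and the structural constants.
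\item $t_N=(1-\delta)\frac{\pi}{2\alpha^2}\log N$, $\lambda_F=0$ and $\alpha>0$ is fixed.
\end{enumerate}
\end{cor}

Theorem \ref{thm:sharp} below shows that these times cannot be improved for small $\alpha$. When $\alpha N$ is bounded, the limit is set by the time that a signal needs to cross the ring. When $\alpha N$ is large, the mean field can synchronize the ring well before a signal crosses it.

\subsection{The covariance beyond the lifetime}
One can also say what the spatial average estimates after it has stopped being consistent. For a deterministic, locally bounded forcing $\bfb:[0,\infty)\to\reals^q$, let $\bfy^{\bfb}$ solve the purely local model
\begin{equation}\label{eq:forced}
d\bfy_i=\bff_i(t,\bfy)\,dt+\Sigma\big(\bfb(t)\,dt+d\bfw_i\big),\qquad \bfy_i(0)=\bfx_i(0),
\end{equation}
and define the deterministic functional $G_t(\bfb)=\E g(\bfy^{\bfb}_1(t))$. Evaluating it at the realized path $\bfm$ gives a random variable $G_t(\bfm)$.

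\begin{thm}\label{thm:closure}
Assume (A1) and (A2). For all $N,t,\alpha$,
\begin{equation}\label{eq:closure}
\E|\hat g_N(t)-G_t(\bfm)|^2\leq C\err.
\end{equation}
Moreover, if $\bfd(i,j)\geq C\ell$, then
\begin{equation}\label{eq:plateau}
\big|\cov(g(\bfx_i(t)),g(\bfx_j(t)))-\var\hat g_N(t)\big|\leq C\err.
\end{equation}
\end{thm}

These bounds contain no exponential factor. For fixed $\alpha$, they tend to zero whenever $t=o(N^{1/3})$. During this longer period, one simulation reproduces the ensemble of local models driven by its own mean field. Also, the entries of the covariance matrix far from the diagonal are all close to a single number. Localization by banding replaces this number by zero, so it is entrywise accurate exactly when spatial averaging is accurate, up to the error $C\err$.

\subsection{Preliminaries}
Norms of vectors are Euclidean, and norms of matrices are operator norms. We write $B_i(L)=\{k:\bfd(i,k)\leq L\}$, $\Delta u_i=u_{i+1}-2u_i+u_{i-1}$ and $(k*p)(t)=\int_0^tk(t-s)p(s)\,ds$. The \emph{input} of site $i$ is the pair $(\bfx_i(0),\bfw_i)$. The drifts in this article are locally Lipschitz and one-sided Lipschitz. The equations therefore have unique global strong solutions with finite second moments, and the laws of \eqref{eq:model} and \eqref{eq:forced} are invariant under shifts of the index.

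\section{Analysis of the global covariance}\label{sec:analysis}
This section states the four estimates that lead to Theorems \ref{thm:main} and \ref{thm:closure}. They are proved in Appendix \ref{app:proofs}.

\subsection{Propagation speed}
The rate of the linear surrogate of \cite{CMT} always supplies a speed.

\begin{lem}\label{lem:speed}
Under (A1), inequality \eqref{eq:speed} holds with $K=1$ for any $\beta,c>0$ such that $\beta c\geq\lambda_0+2\lambda_F\cosh\beta$.
\end{lem}

A particular model may admit a much smaller speed. We compute the speed directly for both examples of Section \ref{sec:examples}.

\subsection{Response to a uniform forcing}
A change of forcing can move a trajectory by an exponentially large amount. It moves the law of one site much less, because it is equivalent to a shift of the noise, and only the noise in a cone matters.

\begin{lem}\label{lem:response}
Assume (A1), let $\delta\in(0,1]$ and put $c'=(1+\delta)c$. There is $r\geq1$, depending only on $\delta,c,K,\beta,\Lambda,\Sigma$, with the following property. Define
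\begin{equation}\label{eq:D}
D^2=D_t(\bfb,\bfb')^2=\int_0^t\big(2c'(t-s)+r\big)\|\bfb(s)-\bfb'(s)\|^2ds.
\end{equation}
Then every bounded $\Lambda$-Lipschitz function $g$ satisfies
\begin{align}
|G_t(\bfb)-G_t(\bfb')|&\leq\sqrt{2/\pi}\,\|g\|_\infty D+\tfrac\delta2D,\label{eq:resp1}\\
|G_t(\bfb)-G_t(\bfb')|&\leq\big((e^{D^2}-1)\var g(\bfy_1^{\bfb'}(t))\big)^{1/2}+\tfrac\delta2D.\label{eq:resp2}
\end{align}
If $\lambda_F=0$, the same inequalities hold with $c'=0$ and $r=1$.
\end{lem}

In particular, under (A2),
\begin{equation}\label{eq:crude}
|G_t(\bfb)-G_t(\bfb')|^2\leq C(1+t)\int_0^t\|\bfb-\bfb'\|^2ds.
\end{equation}
The lemma also explains the constant in \eqref{eq:main}. If two forcings differ by $e^{\gamma s}$ with $\gamma$ small, then $D\approx\sqrt{c/2}\,e^{\gamma t}/\gamma$. The mean fields that they produce differ by at most about $\alpha\sqrt{c/\pi}\,e^{\gamma t}/\gamma$. The difference can sustain itself only if $\gamma$ is at most about $\alpha\sqrt{c/\pi}$.

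\subsection{A cavity model}
Lemma \ref{lem:response} concerns deterministic forcings, whereas $\bfm$ depends on the noise at every site. For a set $S$ of sites, the \emph{cavity model} is \eqref{eq:model} with $\bfm$ replaced by
\[
\bfm^S(t)=\frac\alpha N\sum_{k\notin S}\bfh(\bfx_k(t)).
\]
The sites in $S$ still receive the mean field and interact with their neighbors.

\begin{lem}\label{lem:cavity}
Assume (A1) and (A2). Let $L\geq1$ be an integer, $S\supset B_i(2L)$ and $j\notin B_i(2L)$. In the cavity model, the variables $\eta_k=g(\bfx_k(t))-G_t(\bfm^S)$ satisfy $|\E\eta_i\eta_j|\leq Ce^{Ct-L/2}$.
\end{lem}

A window of length $C\ell$ absorbs the factor $e^{Ct}$. Removing such a window changes the drift at each site by $O(\alpha\ell/N)$, so the Girsanov density differs from one by $O(\alpha\ell\sqrt{t/N})$ when this quantity is small. With one window at $i$ and another at $j$, inclusion and exclusion leaves only the square of this error. This gives Theorem \ref{thm:closure}.

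\subsection{Mean field feedback}
The last estimate converts a response bound into a growth rate. It requires only a time average of the gain $\omega$, which is needed for the FHN model.

\begin{lem}\label{lem:gronwall}
Let $\mu,\chi,\omega$ be nonnegative bounded measurable functions on $[0,t]$. Let $c',B\geq0$ and $r,\bar\omega>0$, and put $D(s)^2=\int_0^s(2c'(s-s')+r)\mu(s')\,ds'$. Suppose that $\mu\leq\chi+\omega D^2$ on $[0,t]$ and $\int_0^t\omega\leq\bar\omega t+B$. Then
\[
D(t)^2\leq\Theta\,e^{\Theta(\bar\omega t+B)}\int_0^t\chi(s)\,ds,\qquad \Theta=r+\sqrt{2c'/\bar\omega}.
\]
\end{lem}

\section{Test examples}\label{sec:examples}

\subsection{A linear activator--inhibitor medium}
Let $\phi(x)=\operatorname{erf}(x/\sqrt2)$ and $\hat\phi_N(t)=\frac1N\sum_j\phi(u_j(t))$, and let the $W_i$ be independent scalar Wiener processes. For $c>0$ and $\alpha\in[0,1]$, consider
\begin{equation}\label{eq:wave}
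\begin{aligned}
du_i&=\big((1-\nu)u_i-v_i+c^2\Delta u_i+\alpha\hat\phi_N\big)dt+dW_i,\\
dv_i&=\big(u_i-(1+\nu)v_i\big)dt,
\end{aligned}
\qquad \nu=\alpha\sqrt{\frac c\pi}+\frac1N.
\end{equation}
We compare it with a model that has no local coupling,
\begin{equation}\label{eq:ou}
du_i=\big(-\nu u_i+\alpha\hat\phi_N\big)dt+dW_i,\qquad \nu=\alpha^2/\pi.
\end{equation}
Both models start from zero. They have the form \eqref{eq:model}, and they satisfy (A1) and (A2) for $g=\phi(u)$ with $\lambda_0=\Lambda=1$. The value of $\lambda_F$ is $c^2$ in the first and $0$ in the second.

\begin{thm}\label{thm:sharp}
Fix $c>0$ and $\delta\in(0,1)$. There are positive numbers $\alpha_\delta,A_\delta,\kappa_\delta$ such that the following hold.
\begin{enumerate}[(1)]
\item Every number larger than $c$ is a propagation speed of \eqref{eq:wave}, with $K$ and $\beta$ independent of $N$ and $\alpha$.
\item If $\alpha\leq\alpha_\delta$ and $\alpha N\geq A_\delta$, then \eqref{eq:wave} has $\var\hat\phi_N(t)\geq\kappa_\delta$ at some time $t\leq(1+\delta)T_*$.
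\item If $\alpha N\leq A$, then \eqref{eq:wave} has $\var\hat\phi_N(t)\geq\kappa(A,c)>0$ at the time $t=N\leq C_AT_*$.
\item If $\alpha\in(0,\alpha_\delta]$ is fixed and $N$ is large, then \eqref{eq:ou} has $\var\hat\phi_N(t)\geq\kappa(\alpha,\delta)>0$ at some time $t\leq(1+\delta)\frac{\pi}{2\alpha^2}\log N$.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:linear}. The example is designed so that \eqref{eq:resp1} is nearly an equality. For this, the observable should be the sign of the noise integrated over the whole cone, with an exponential weight in time. Although only the activator diffuses in \eqref{eq:wave}, the undamped and unforced equations give $\ddot v=c^2\Delta(v+\dot v)$. At large scales this is the wave equation, whose Green's function in one dimension is constant on the cone. The damping $\nu$ supplies the weight. Since $\nu$ is tuned to $\alpha$ and $N$, the theorem gives optimality over the class of models, and a particular medium may do better.

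\subsection{The stochastically coupled FHN model}
The FHN model of \cite{CMT} is
\begin{equation}\label{eq:fhn}
\begin{aligned}
\epsilon\,du_i&=\Big(u_i-\tfrac13u_i^3-v_i+d_u\Delta u_i+w(\bar u-u_i)\Big)dt+\sqrt\epsilon\,\sigma_1\,dW_i,\\
dv_i&=(u_i+a)\,dt+\sigma_2\,dW_i',
\end{aligned}
\end{equation}
where $\bar u=\frac1N\sum_ju_j$ and all Wiener processes are independent. Its mean field is unbounded, so Theorem \ref{thm:main} does not apply directly. The cubic term, however, controls the time average of $\E u_i^2$, and this can replace boundedness through \eqref{eq:resp2}.

\begin{thm}\label{thm:fhn}
Fix $\epsilon,d_u,\sigma_1>0$, $\sigma_2\geq0$, $a\in\reals$ and a Gaussian law for the i.i.d.\ initial blocks. Put
\[
c=\min_{\beta>0}\frac{1+2d_u(\cosh\beta-1)}{\epsilon\beta},\qquad
T_{\rm FHN}=\frac{\sigma_1}{w}\sqrt{\frac{\epsilon}{c\,(24+\sigma_1^2+\sigma_2^2)}}\;\log N.
\]
For every $\delta\in(0,1)$ there is $w_\delta>0$ such that, for each fixed $w\in(0,w_\delta]$ and each bounded Lipschitz $g$,
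\[
\lim_{N\to\infty}\ \sup_{t\leq(1-\delta)T_{\rm FHN}}\var\hat g_N(t)=0.
\]
\end{thm}

The proof is in Appendix \ref{app:fhn}. It needs no mixing assumption and covers both excitable and oscillatory values of $a$. The coefficient of $\log N$ grows like $1/w$, while the one obtained from the linear surrogate stays bounded as $w\to0$. For large $d_u$ we have $c\sim2\sqrt{d_u}/\epsilon$, so strong diffusion reduces $T_{\rm FHN}$ only by a factor of order $d_u^{1/4}$. The threshold $w_\delta$ depends on $d_u$ and the other parameters. We do not claim that $T_{\rm FHN}$ is optimal.

\section{Conclusions}\label{sec:conc}
For bounded Lipschitz observables and a weak bounded Lipschitz mean field acting through the noise, the worst case growth rate of global fluctuations is asymptotic to $\alpha\sqrt{c/\pi}$ with local coupling and to $\alpha^2/\pi$ without it. The resulting lifetime of spatial averaging is \eqref{eq:Tstar}. The two interactions cooperate because the local one lets a site collect the common forcing from its whole cone, which makes that forcing easier to distinguish from noise. Whether the range $t=o(N^{1/3})$ in Theorem \ref{thm:closure} is optimal, and what the actual lifetime of the FHN model is, are not settled here.

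\appendix
\section{Proofs}\label{app:proofs}

\subsection{Weighted energy}
\begin{proof}[Proof of Lemma \ref{lem:speed}]
Fix $i$ and let $\rho_j=e^{-\beta\bfd(i,j)}$. Since $\rho_j^2+\rho_{j+1}^2\leq2\rho_j\rho_{j+1}\cosh\beta$, every real sequence $(z_j)$ satisfies
\begin{equation}\label{eq:weight}
\sum_j\rho_j^2z_j(z_{j-1}+z_{j+1})=\sum_j(\rho_j^2+\rho_{j+1}^2)z_jz_{j+1}\leq2\cosh\beta\sum_j\rho_j^2z_j^2.
\end{equation}
Take $z_j=\|\bfy_j-\bfz_j\|$ and $H^2=\sum_j\rho_j^2z_j^2$. By (A1) and \eqref{eq:weight},
\[
\tfrac12\tfrac d{dt}H^2\leq(\lambda_0+2\lambda_F\cosh\beta)H^2+H\sum_j\rho_j\|\bfr_j\|.
\]
Since $H(0)=0$ and $z_i\leq H$, Gronwall's inequality gives \eqref{eq:speed}.
\end{proof}

\subsection{Shifting the noise in a cone}
\begin{proof}[Proof of Lemma \ref{lem:response}]
Let $\mathcal C=\{(j,s):0\leq s\leq t,\ \bfd(1,j)\leq c'(t-s)+(r-1)/2\}$. At time $s$ this set contains at most $2c'(t-s)+r$ sites. Let $\bfz$ solve \eqref{eq:forced} with forcing $\bfb$ on $\mathcal C$ and $\bfb'$ off $\mathcal C$. By \eqref{eq:speed} and the Cauchy--Schwarz inequality,
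\[
\|\bfy^{\bfb}_1(t)-\bfz_1(t)\|\leq\frac{2K\|\Sigma\|}{1-e^{-\beta}}\int_0^te^{-\beta\delta c(t-s)}\|\bfb-\bfb'\|\,ds
\leq\frac{2K\|\Sigma\|}{1-e^{-\beta}}\cdot\frac{D}{\sqrt{2\beta\delta cr}}.
\]
Choose $r$ so that $\Lambda$ times the right side is at most $\delta D/2$.

The process $\bfz$ is obtained from $\bfy^{\bfb'}$ by adding $\mathbf 1_{\mathcal C}(j,s)(\bfb-\bfb')\,ds$ to $d\bfw_j$. This shift is deterministic, with Cameron--Martin norm $D_0\leq D$. Hence
\[
\E g(\bfz_1(t))-G_t(\bfb')=\E\big[(Z-1)\,g(\bfy_1^{\bfb'}(t))\big],\qquad Z=e^{D_0X-D_0^2/2},
\]
with $X$ standard normal. We have $\E|Z-1|=2\Prob(|X|\leq D_0/2)\leq\sqrt{2/\pi}\,D_0$, which gives \eqref{eq:resp1}. We also have $\E Z=1$ and $\var Z=e^{D_0^2}-1$, which gives \eqref{eq:resp2}. If $\lambda_F=0$, take $\mathcal C=\{1\}\times[0,t]$. Then $\bfz_1=\bfy_1^{\bfb}$, and the second step is unchanged.
\end{proof}

\subsection{Decoupling in the cavity model}
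\begin{proof}[Proof of Lemma \ref{lem:cavity}]
Consider first two solutions $\bfy,\bfz$ of \eqref{eq:forced} with bounded adapted forcings $\bfb,\bfb'$. Suppose that their inputs are independent on a nonempty set $\mathcal I$ of sites and equal elsewhere. Put $a_k(s)=\E\|\bfy_k(s)-\bfz_k(s)\|^2$ and $\mu(s)=\E\|\bfb(s)-\bfb'(s)\|^2$. It\^o's formula and (A1) give
\[
a_k(s)\leq C(1+s)\mathbf 1_{k\in\mathcal I}+C\int_0^s(a_{k-1}+a_k+a_{k+1}+\mu).
\]
Let $\rho_k=\exp(-\min\{\bfd(k,\mathcal I),L\})$ and $A=\max_ka_k/\rho_k$. We have $\rho_k=1$ on $\mathcal I$, $\rho_{k\pm1}\leq e\rho_k$ and $\rho_k\geq e^{-L}$. Therefore
\begin{equation}\label{eq:A}
A(s)\leq C(1+s)+C\int_0^s(A+e^L\mu).
\end{equation}

Now let $\bfx$ solve the cavity model, and take an independent copy of all inputs. Let $\bfx'$ solve the cavity model with the copied inputs on $B_i(L)$ and the original inputs elsewhere, and let $\bfm'$ be its cavity mean field. Let $\bfy$ solve \eqref{eq:forced} with forcing $\bfm'$, with the original inputs on $B_i(L)$ and the copied inputs elsewhere. The inputs of $\bfy$ are independent of $\bfx'$, so $\E[g(\bfy_i(t))\mid\bfx']=G_t(\bfm')$. Consequently
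\begin{equation}\label{eq:orth}
\E\big[\big(g(\bfy_i(t))-G_t(\bfm')\big)\big(g(\bfx'_j(t))-G_t(\bfm')\big)\big]=0.
\end{equation}

Apply \eqref{eq:A} to $(\bfx,\bfx')$ with $\mathcal I=B_i(L)$. Outside $B_i(2L)$ we have $\rho_k=e^{-L}$, so
\[
\mu=\E\|\bfm^S-\bfm'\|^2\leq\Lambda^2\max_{k\notin S}a_k\leq\Lambda^2e^{-L}A.
\]
Gronwall's inequality gives $A(s)\leq Ce^{Cs}$. Thus $\mu(s)$ and $\E\|\bfx_j(s)-\bfx_j'(s)\|^2$ are at most $Ce^{Cs-L}$. Next apply \eqref{eq:A} to $(\bfx,\bfy)$, with $\mathcal I$ the complement of $B_i(L)$. The function $\mu$ is the same, and now $\rho_i=e^{-L}$. This gives $\E\|\bfx_i(t)-\bfy_i(t)\|^2\leq Ce^{Ct-L}$.

By these estimates and \eqref{eq:crude}, the two factors in \eqref{eq:orth} are within $Ce^{Ct-L/2}$ of $\eta_i$ and $\eta_j$ in $L^2(\Prob)$. All four variables are bounded by $2$, and the claim follows.
\end{proof}

\subsection{Removing two windows}
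\begin{proof}[Proof of Theorem \ref{thm:closure}]
Let $\bfx$ solve \eqref{eq:model} and put $\xi_k=g(\bfx_k(t))-G_t(\bfm)$, so that $|\xi_k|\leq2$. Choose an integer $1\leq L\leq C\ell$ for which the bound of Lemma \ref{lem:cavity} is at most $1/N$. We claim that
\begin{equation}\label{eq:pair}
|\E\xi_i\xi_j|\leq C\err\qquad\text{if }\bfd(i,j)>4L.
\end{equation}
Put $\vartheta=\alpha^2t(4L+1)^2/N\leq C\err$. If $\vartheta>1$ the claim is trivial, so assume $\vartheta\leq1$.

The sets $S_1=B_i(2L)$ and $S_2=B_j(2L)$ are disjoint. Let $S_3=S_1\cup S_2$, and for $n=1,2,3$ define
\[
M_n(s)=-\sum_{k=1}^N\int_0^s\langle\bfm-\bfm^{S_n},d\bfw_k\rangle,\qquad Z_n=\exp\big(M_n(t)-\tfrac12\langle M_n\rangle_t\big).
\]
Here $\bfm^{S_n}$ is computed from the path $\bfx$, so $\|\bfm-\bfm^{S_n}\|\leq\alpha|S_n|/N$. By Girsanov's theorem, under $Z_n\,d\Prob$ the process $\bfx$ solves the cavity model for $S_n$ on $[0,t]$. By \eqref{eq:crude}, $|G_t(\bfm)-G_t(\bfm^{S_n})|\leq C\alpha\ell^2/N$. Lemma \ref{lem:cavity}, with $i$ and $j$ exchanged when $n=2$, now gives
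\begin{equation}\label{eq:three}
|\E Z_n\xi_i\xi_j|\leq\frac1N+\frac{C\alpha\ell^2}N\leq C\err,\qquad n=1,2,3.
\end{equation}
The brackets $\langle M_1\rangle_t$, $\langle M_2\rangle_t$ and $|\langle M_1,M_2\rangle_t|$ are at most $\vartheta$. Hence $\E(Z_n-1)^2\leq e^\vartheta-1$ for $n=1,2$. Since $M_3=M_1+M_2$, we also have $Z_1Z_2=Z_3e^{\langle M_1,M_2\rangle_t}$, and so $\E|Z_1Z_2-Z_3|\leq e^\vartheta-1$. Multiply the identity
\[
1=Z_1+Z_2-Z_3+(1-Z_1)(1-Z_2)-(Z_1Z_2-Z_3)
\]
by $\xi_i\xi_j$ and take expectations. The first three terms are controlled by \eqref{eq:three}. The last two contribute at most $8(e^\vartheta-1)\leq16\vartheta$. This proves \eqref{eq:pair}.

Let $\bar\xi=\frac1N\sum_k\xi_k=\hat g_N(t)-G_t(\bfm)$. Then $\E\bar\xi^2\leq4(8L+1)/N+C\err\leq C\err$, which is \eqref{eq:closure}. By shift invariance, $\cov(g(\bfx_i),\hat g_N)=\var\hat g_N$ and $\E\xi_i\bar\xi=\E\bar\xi^2$. Therefore
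\[
\cov(g(\bfx_i),g(\bfx_j))-\var\hat g_N=\E(\xi_i-\bar\xi)(\xi_j-\bar\xi)=\E\xi_i\xi_j-\E\bar\xi^2,
\]
and \eqref{eq:plateau} follows.
\end{proof}

\subsection{The feedback inequality}
\begin{proof}[Proof of Lemma \ref{lem:gronwall}]
Let $I(s)=\int_0^s\mu$ and $J(s)=\int_0^sI$, so that $D^2=2c'J+rI$. If $c'=0$, the claim is Gronwall's inequality for $I$. Otherwise put $\lambda=\sqrt{2c'\bar\omega}$ and $H=(I^2+\lambda^2J^2)^{1/2}$. Then $D^2\leq\Theta H$, because $\Theta=r+2c'/\lambda$. Using $I'\leq\chi+\omega(2c'J+rI)$ and $IJ\leq H^2/(2\lambda)$, we obtain almost everywhere
\[
H'\leq\chi+\Big(\big(r+\tfrac{c'}\lambda\big)\omega+\tfrac\lambda2\Big)H.
\]
Since $\lambda/2=\bar\omega c'/\lambda$, the integral over $[0,t]$ of the coefficient of $H$ is at most $\Theta(\bar\omega t+B)$. Gronwall's inequality with $H(0)=0$ finishes the proof.
\end{proof}

\subsection{Summarizing argument}
\begin{proof}[Proof of Theorem \ref{thm:main}]
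If $\alpha=0$, the result is contained in Theorem \ref{thm:closure}. Otherwise take an independent copy of \eqref{eq:model}, marked by primes, and let $\mu(s)=\E\|\bfm(s)-\bfm'(s)\|^2$. With $c'$ and $r$ from Lemma \ref{lem:response}, the function $D$ of Lemma \ref{lem:gronwall} satisfies $D(s)^2=\E D_s(\bfm,\bfm')^2$.

Let $\mathbf H_s(\bfb)=\E\bfh(\bfy_1^{\bfb}(s))$. Applying \eqref{eq:resp1} to $\langle z,\bfh\rangle$ for every unit vector $z$ gives
\[
\|\mathbf H_s(\bfb)-\mathbf H_s(\bfb')\|\leq(1+\delta)\sqrt{2/\pi}\,D_s(\bfb,\bfb').
\]
This holds for all deterministic paths, so it may be evaluated at $\bfm$ and $\bfm'$. Applying \eqref{eq:closure} to the components of $\bfh$ gives $\E\|\bfm(s)-\alpha\mathbf H_s(\bfm)\|^2\leq C\alpha^2\err$ for $s\leq t$, with $\err$ evaluated at time $t$. By the triangle inequality,
\[
\sqrt{\mu(s)}\leq C\alpha\sqrt{\err}+(1+\delta)\alpha\sqrt{2/\pi}\,D(s).
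\]
Thus $\mu\leq C_\delta\alpha^2\err+\bar\omega D^2$ with $\bar\omega=2(1+\delta)^3\alpha^2/\pi$. Lemma \ref{lem:gronwall} yields
\[
D(t)^2\leq C_\delta\err\,\Theta\bar\omega t\,e^{\Theta\bar\omega t}\leq C_\delta\err\,e^{(1+\delta)\Theta\bar\omega t},\qquad
\Theta\bar\omega=2(1+\delta)^2\alpha\sqrt{c/\pi}+r\bar\omega.
\]
When $\lambda_F=0$ we use $c'=0$ and $r=1$, and then $\Theta\bar\omega=\bar\omega$. Finally, \eqref{eq:closure} and \eqref{eq:resp1} give
\[
2\var\hat g_N(t)=\E|\hat g_N(t)-\hat g_N'(t)|^2\leq C\err+CD(t)^2.
\]
Replacing $\delta$ by $\delta/15$ proves the variance bounds. The covariance bounds follow from \eqref{eq:plateau}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:life}]
Suppose first that $\alpha N\to\infty$ and $t\leq T_*$. Since $\alpha\log N\leq\log(\alpha N)+1$, we have $\alpha\ell\leq C\log(\alpha N)$ and
\[
\err=\frac{\alpha\ell(1+\alpha\ell)^2}{\alpha N}\leq\frac{C\log^3(\alpha N)}{\alpha N}.
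\]
In case (1), $\gamma\leq C\alpha$, so $e^{2\gamma t_N}=(1+\alpha N)^{o(1)}$. In case (2), use Theorem \ref{thm:main} with $\delta/2$. For small $\alpha$ we get $\gamma\leq(1+\delta)\alpha\sqrt{c/\pi}$, so $e^{2\gamma t_N}\leq(1+\alpha N)^{1-\delta^2}$. In both cases $\err e^{2\gamma t}\to0$ uniformly for $t\leq t_N$.

By passing to subsequences, it remains in case (1) to consider bounded $\alpha N$. Then $t_N=o(N)$, so $\err\to0$ and $\gamma t_N\to0$. In case (3), the bound is $C_{\alpha,\delta}N^{-\delta^2}\log^3N$.
\end{proof}

\section{Analysis of the linear medium}\label{app:linear}
We treat \eqref{eq:wave} and \eqref{eq:ou} together, labelled by $n=1$ and $n=0$ respectively, with $\alpha>0$ if $n=0$. Let $X_i(t)$ be the centered Gaussian field obtained for $u_i(t)$ when the term $\alpha\hat\phi_N$ is deleted and $\nu$ is kept. The matrix $\left(\begin{smallmatrix}1&-1\\1&-1\end{smallmatrix}\right)$ has square zero. Therefore, in both models,
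\[
u_i=X_i+k*(\alpha\hat\phi_N),\qquad k(t)=(1+t)^ne^{-\nu t}.
\]
In this appendix, $C$ depends only on $c$.

\subsection{Speed and Gaussian estimates}
\begin{lem}\label{lem:gauss}
Theorem \ref{thm:sharp}(1) holds. Moreover, $1+\var X_i(t)\leq\sigma_*^2$ for all $t$, where
\begin{equation}\label{eq:sigma}
\sigma_*^2=1+\frac1{2\nu}\quad(n=0),\qquad
\sigma_*^2=1+\frac1{4\nu}+\frac{(1+\nu)^2}{8c\nu^2}\Big(1+\frac{2c}{\nu N}\Big)\quad(n=1).
\end{equation}
For every $y\in\reals$ and $t\geq0$,
\begin{equation}\label{eq:sampling}
\var\Big(\frac1N\sum_i\phi(X_i(t)+y)\Big)\leq\frac{Ct}N.
\end{equation}
\end{lem}

\begin{proof}
For $n=0$ the $X_i$ are independent, with variance at most $\min\{t,1/(2\nu)\}$, and both bounds follow. Let $n=1$.

The damping multiplies the propagator by $e^{-\nu t}$, so for the speed we may consider the deterministic linear system with $\nu=0$. Put $p_j=u_j-v_j$ and $z_j=c(v_{j+1}-v_j)$. Then
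\[
\dot v_j=p_j,\qquad \dot z_j=c(p_{j+1}-p_j),\qquad \dot p_j=c^2\Delta p_j+c(z_j-z_{j-1}).
\]
With $\rho_j=e^{-\beta\bfd(i,j)}$ and $H^2=\sum_j(\rho_j^2p_j^2+\rho_j\rho_{j+1}z_j^2)$, we find
\[
\tfrac12\tfrac d{dt}H^2=c^2\sum_j\rho_j^2p_j\Delta p_j+c\sum_jz_j(\rho_j-\rho_{j+1})(\rho_jp_j+\rho_{j+1}p_{j+1}).
\]
Use \eqref{eq:weight} and $|\rho_j-\rho_{j+1}|\leq2\sinh(\beta/2)\sqrt{\rho_j\rho_{j+1}}$. The right side is then at most $\beta c_\beta H^2$, where
\[
\beta c_\beta=2c^2(\cosh\beta-1)+2c\sinh(\beta/2).
\]
Thus $|p_i(t)|\leq e^{\beta c_\beta t}H(0)$. Integrating $\dot v_i=p_i$ gives
\begin{equation}\label{eq:prop}
\|(u_i,v_i)(t)\|\leq K\sum_je^{\beta(c_\beta t-\bfd(i,j))}\|(u_j,v_j)(0)\|,
\end{equation}
with $K$ depending only on $c$ and $\beta$. By Duhamel's formula, $c_\beta$ is a propagation speed, and so is any larger number. Since $c_\beta\to c$ as $\beta\to0$, Theorem \ref{thm:sharp}(1) follows.

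In the $j$-th Fourier mode, put $s_j=4c^2\sin^2(\pi j/N)$. The impulse response of $u$ has Laplace transform
\[
\frac{z+1+\nu}{z^2+a_1z+a_0},\qquad a_1=2\nu+s_j,\quad a_0=\nu^2+(1+\nu)s_j.
\]
Its squared norm in $L^2(0,\infty)$ is
\[
\frac{a_0+(1+\nu)^2}{2a_0a_1}\leq\frac1{4\nu}+\frac{(1+\nu)^2}{4\nu(\nu^2+s_j)},
\]
and $\var X_i(t)$ is at most the average of these norms over $j$. Compare each nonzero frequency in $(-\pi,\pi]$ with the adjacent interval of length $2\pi/N$ on the side of the origin. This gives
\[
\frac1N\sum_j\frac1{\nu^2+s_j}\leq\frac1{N\nu^2}+\frac1{2\pi}\int_{-\pi}^\pi\frac{dx}{\nu^2+4c^2\sin^2(x/2)}
=\frac1{N\nu^2}+\frac1{\nu\sqrt{\nu^2+4c^2}},
\]
and \eqref{eq:sigma} follows.

Finally, \eqref{eq:prop} with $\beta=2$ and It\^o's isometry give $|\cov(X_i(t),X_j(t))|\leq Cte^{Ct-\bfd(i,j)}$. For jointly Gaussian $X,Y$, the interpolation formula \cite[Lemma 3.2]{CMT} gives $|\cov(\phi(X),\phi(Y))|\leq\|\phi'\|_\infty^2|\cov(X,Y)|$. The left side of \eqref{eq:sampling} is therefore at most $\frac2N\sum_{d\geq0}\min\{1,Cte^{Ct-d}\}$. This is at most $Ct/N$, as one sees separately for $t\leq1$ and $t\geq1$.
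\end{proof}

\subsection{Amplification of fluctuations}
\begin{lem}\label{lem:amp}
Let $\nu/2\leq\gamma\leq\nu$, $0<\eta\leq1/3$ and $\hat k=\int_0^\infty k(t)e^{-\gamma t}dt$. Suppose that
\begin{equation}\label{eq:gain}
\alpha\sqrt{2/\pi}\;\hat k/\sigma_*\geq1+3\eta.
\end{equation}
If $\nu N\geq C_\eta$, then $\var\hat\phi_N(T)\geq(\eta/24)^2\exp(-C_\eta\alpha^2/\nu^2)$ at some time $T\leq\frac1{2\gamma}\log(\nu N)$.
\end{lem}

\begin{proof}
Increase $\sigma_*$ so that \eqref{eq:gain} is an equality. Since $\phi(x)=\E\operatorname{sign}(x+Z)$ for a standard normal $Z$, we have for $0\leq y\leq\eta\sigma_*$
\begin{equation}\label{eq:slope}
\Psi_t(y):=\E\phi(X_1(t)+y)=\phi\Big(\frac y{\sqrt{1+\var X_1(t)}}\Big)\geq\phi(y/\sigma_*)\geq(1-\eta)\sqrt{2/\pi}\;y/\sigma_*.
\end{equation}

\emph{A growing profile.} Let $p(t)=p_0e^{\gamma t}$ with $p_0=A(\nu N)^{-1/2}$, where $A\geq1$ will depend only on $\eta$ and $c$. Define $T$ by $p(T)=\eta/3$. Then $T\leq\frac1{2\gamma}\log(\nu N)$, and $T\geq2/\nu$ when $\nu N$ is large. Put $\tilde k(t)=k(t)e^{-\gamma t}$ and
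\[
R(t)=\hat k^{-1}\int_t^\infty\tilde k\ \leq\ \big(1+(\nu+\gamma)t\big)e^{-(\nu+\gamma)t},\qquad
\underline M=\alpha\,k*p=\alpha\hat k\,p\,(1-R).
\]
We have $R(T)\leq1/2$. On $[0,T]$ we also have $0\leq\underline M\leq3p\,\sigma_*\leq\eta\sigma_*$. Since $(1-\eta)(1+3\eta)\geq1+\eta$, inequality \eqref{eq:slope} gives
\begin{equation}\label{eq:sub}
\Psi_t(\underline M(t))\geq(1+\eta)p(t)(1-R(t)),\qquad t\leq T.
\end{equation}

\emph{A shift of the noise.} Let $\theta=(1+\eta)\alpha pR$. Then $0\leq\theta(t)\leq2\alpha p_0(1+2\nu t)e^{-\nu t}$, so
\begin{equation}\label{eq:cost}
N\int_0^T\theta^2\leq CA^2\alpha^2/\nu^2.
\end{equation}
Add $\theta\,dt$ to every $dW_i$. The activator of the shifted system is $X_i+M$, where
\[
M=\mathcal TM,\qquad \mathcal TM:=k*\Big(\frac\alpha N\sum_i\phi(X_i+M)+\theta\Big).
\]
The Volterra map $\mathcal T$ preserves order, and its iterates converge to its unique fixed point from any continuous function. Thus $\mathcal T\underline M\geq\underline M$ on $[0,T]$ implies $M\geq\underline M$ on $[0,T]$.

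\emph{The sampling error.} Define
\[
\zeta(t)=\frac1N\sum_i\phi(X_i(t)+\underline M(t))-\Psi_t(\underline M(t)),\qquad
\Xi^2=\int_0^Te^{-2\gamma s}\zeta(s)^2\,\frac{1+\nu s}s\,ds.
\]
By \eqref{eq:sampling}, both $\E\Xi^2$ and $e^{-2\gamma T}\E\zeta(T)^2$ are at most $C/(\nu N)$. We can therefore choose $A$ so that the event
\[
\mathcal G=\{4\Xi\leq\eta p_0,\ |\zeta(T)|\leq p(T)/4\}
\]
has probability at least $1/2$.

Fix $t\leq T$ and let $\tau=\min\{t,1/\nu\}$. On $[0,t]$ we have $s/(1+\nu s)\leq\tau$ and $\tilde k\leq(1+\tau)^n$. Also $\int_0^t\tilde k\geq\tau(1+\tau)^n/(2e^2)$. The Cauchy--Schwarz inequality gives
\[
(k*|\zeta|)(t)\leq\Xi e^{\gamma t}\Big(\tau\int_0^t\tilde k^2\Big)^{1/2}\leq4\,\Xi e^{\gamma t}\int_0^t\tilde k=\frac{4\Xi}{p_0}(k*p)(t).
\]
On $\mathcal G$, this estimate, \eqref{eq:sub} and the definition of $\theta$ yield
\[
\mathcal T\underline M\geq(1+\eta)\alpha\,k*p-\eta\alpha\,k*p=\underline M.
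\]
Hence $M\geq\underline M$. The spatial average of the shifted system at time $T$ is then at least $\Psi_T(\underline M(T))+\zeta(T)\geq p(T)/4=\eta/12$.

\emph{Removing the shift.} The Cameron--Martin density has second moment $\exp(N\int_0^T\theta^2)$. By the Cauchy--Schwarz inequality, the original system satisfies
\[
\Prob\big(\hat\phi_N(T)\geq\eta/12\big)\geq\tfrac14\exp\Big(-N\int_0^T\theta^2\Big).
\]
The system is symmetric under a global change of sign, so $\E\hat\phi_N(T)=0$. Together with \eqref{eq:cost}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Part (1) is in Lemma \ref{lem:gauss}. For parts (2) and (4), let $\delta'=\delta/3$, $\gamma=(1-\delta')\nu$ and $\eta=\delta'/8$.

For \eqref{eq:wave}, let $\alpha\to0$ and $\alpha N\to\infty$. Then $\nu\sim\alpha\sqrt{c/\pi}$ and $\sigma_*\sim(\sqrt{8c}\,\nu)^{-1}$, while $\hat k\geq(\nu+\gamma)^{-2}$. The left side of \eqref{eq:gain} thus has lower limit at least $4/(2-\delta')^2>1+3\eta$. Lemma \ref{lem:amp} applies, with $\alpha^2/\nu^2\leq\pi/c$ and $T\leq(1+o(1))T_*/(1-\delta')$. This proves (2).

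For \eqref{eq:ou}, we have $\hat k=(\nu+\gamma)^{-1}$, and $\sigma_*\sim(2\nu)^{-1/2}$ as $\alpha\to0$. The left side of \eqref{eq:gain} tends to $2/(2-\delta')>1+3\eta$. For small fixed $\alpha$ and large $N$, Lemma \ref{lem:amp} gives (4).

For (3), we have $1/N\leq\nu\leq C_A/N$ and $\sigma_*\leq C_AN$. Add $(A+1)N^{-1}dt$ to every $dW_i$ on $[0,N]$. This shift has Cameron--Martin norm $A+1$. Because $\alpha|\hat\phi_N|\leq A/N$, the total uniform forcing in the shifted system is at least $1/N$. Its activator therefore satisfies $u_i(N)\geq X_i(N)+e^{-C_A}N/2$, and its spatial average has mean at least $\phi(e^{-C_A}N/(2\sigma_*))\geq\kappa'(A,c)>0$. By the Cauchy--Schwarz inequality and symmetry, the original system has $\var\hat\phi_N(N)\geq\kappa'^2e^{-(A+1)^2}$.
\end{proof}

\section{Analysis of the FHN model}\label{app:fhn}
\begin{proof}[Proof of Theorem \ref{thm:fhn}]
Constants in this proof may depend on $\delta$, $w$ and the fixed parameters, but not on $N$ or $t$. Put
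\[
U_i=u_i+a,\qquad Y_i=\frac{v_i+a-a^3/3}{\sqrt\epsilon},\qquad \alpha_0=\frac{w}{\sigma_1\sqrt\epsilon},\qquad V=12+\frac{\sigma_1^2+\sigma_2^2}2.
\]
In the variables $\bfx_i=(U_i,Y_i)$, the model reads
\begin{align*}
dU_i&=\epsilon^{-1}\big(P(U_i)+d_u\Delta U_i-wU_i\big)dt-\epsilon^{-1/2}Y_i\,dt+\epsilon^{-1/2}\sigma_1\big(\alpha_0\bar U\,dt+dW_i\big),\\
dY_i&=\epsilon^{-1/2}U_i\,dt+\epsilon^{-1/2}\sigma_2\,dW_i'.
\end{align*}
Here $P(U)=U(1-(u^2-ua+a^2)/3)$ with $u=U-a$. Since $u^2-ua+a^2\geq U^2/4$,
\begin{equation}\label{eq:P}
P'\leq1,\qquad UP(U)\leq U^2-U^4/12\leq12-U^2.
\end{equation}
Assumption (A1) holds. In the weighted energy of Lemma \ref{lem:speed}, the terms coupling $U$ and $Y$ cancel, and the term $-wU_i$ contributes a nonpositive amount. By \eqref{eq:weight}, applied to the differences of the $U_j$, the growth rate is at most $\epsilon^{-1}(1+2d_u(\cosh\beta-1))$. Hence $c$ is a propagation speed, with $K=1$ and with $\beta$ independent of $w$.

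We may assume that $\alpha_0\leq1$, $|g|\leq1$ and $g$ is $1$-Lipschitz in the new variables. Take $\Lambda=1$. The number $r$ in Lemma \ref{lem:response} is then independent of $w$. Since $\delta$ is arbitrary, it suffices to work up to the time
\[
T=(1+\delta)^{-4}\,T_{\rm FHN}=\frac{\log N}{(1+\delta)^4\alpha_0\sqrt{2cV}},
\]
and we take $N$ so large that $T\geq1$.

\emph{Truncation.} Let $R=N^{\delta/10}$ and $\psi(U)=\max\{-R,\min\{U,R\}\}$. Replacing $\bar U$ by $\frac1N\sum_j\psi(U_j)$ gives a model \eqref{eq:model} that satisfies (A2), with $\bfh=(\psi/R,0)$ and $\alpha=\alpha_0R$. It agrees with the original model until the first time $\tau$ at which $\max_i|U_i|\geq R$.

Let $Q_i=1+\|\bfx_i\|^2$. By Young's inequality and the quartic term in \eqref{eq:P}, the drift of $Q_i$ is at most
\[
C\Big(1+|U_{i-1}|^{4/3}+|U_{i+1}|^{4/3}+\frac1N\sum_j|U_j|^{4/3}\Big).
\]
Its quadratic variation has rate at most $CQ_i$. For $p\geq2$, the drift of $\mathcal V=\sum_iQ_i^p$ is therefore at most
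\[
C_p\sum_iQ_i^{p-1/3}\leq\mathcal V/T+C_pNT^{3p-1}.
\]
Stopping and Gronwall's inequality give $\E\mathcal V(T\wedge\tau)\leq C_pNT^{3p}$. Thus $\Prob(\tau\leq T)\leq C_pNT^{3p}R^{-2p}$, which tends to zero for $p>5/\delta$. As $g$ is bounded, it suffices to treat the truncated model.

\emph{A deterministic reference forcing.} Let $\Psi_t(\bfb)$ be the functional $G_t(\bfb)$ for the observable $\psi(U)$. By \eqref{eq:crude} and Picard iteration, there is a continuous forcing $\bfb=(b,0)$ with $b(t)=\alpha_0\Psi_t(\bfb)$. Write $\bfy_i^{\bfb}=(U_i^b,Y_i^b)$ and $v_b(t)=\E U_1^b(t)^2$. Shift invariance gives $\E U_1^b\Delta U_1^b\leq0$, and $|\psi(U)|\leq|U|$ gives $\E U_1^b\,\E\psi(U_1^b)\leq v_b$. It\^o's formula and \eqref{eq:P} now yield
\begin{equation}\label{eq:energy}
\epsilon\frac d{dt}\E\|\bfy_1^{\bfb}\|^2\leq2V-2v_b,\qquad\text{so that}\qquad\int_0^tv_b\leq Vt+C.
\end{equation}

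\emph{Comparison with the mean field.} Let $\mu(t)=\|\bfm(t)-\bfb(t)\|^2$ and $D(t)=D_t(\bfm,\bfb)$, both of which are now random. Let $\zeta(t)=\frac1N\sum_i\psi(U_i(t))-\Psi_t(\bfm)$. Theorem \ref{thm:closure}, applied to $\psi/R$, gives
\[
\E\zeta(t)^2\leq CR^2\err\leq CR^4N^{-1}\log^3N,\qquad t\leq T.
\]
Let $\tau'$ be the first time at which $D^2=\delta$. Up to that time, $e^{D^2}-1\leq(1+\delta)D^2$. Since $\psi$ is $1$-Lipschitz, \eqref{eq:resp2} gives
\[
\sqrt\mu\leq\alpha_0\Big(|\zeta|+\sqrt{(1+\delta)v_b}\,D+\delta D\Big).
\]
Squaring, we obtain
\[
\mu\leq4\delta^{-1}\alpha_0^2\zeta^2+\omega D^2,\qquad \omega=\alpha_0^2\big((1+\delta)^2v_b+4\delta\big).
\]
By \eqref{eq:energy} and $V\geq12$, we have $\int_0^t\omega\leq\bar\omega t+C$ with $\bar\omega=(1+\delta)^3\alpha_0^2V$. Because $r$ does not depend on $w$, we can choose $w_\delta$ so that, for $w\leq w_\delta$,
\[
\Theta\bar\omega=(1+\delta)^2\alpha_0\sqrt{2cV}+r\bar\omega\leq(1+\delta)^3\alpha_0\sqrt{2cV}.
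\]
Then $e^{\Theta\bar\omega T}\leq N^{1/(1+\delta)}\leq N^{1-\delta/2}$. Applying Lemma \ref{lem:gronwall} to each sample path gives
\[
\E D(T\wedge\tau')^2\leq CN^{1-\delta/2}\int_0^T\E\zeta^2\leq CN^{-\delta/10}\log^4N\longrightarrow0.
\]
The function $D$ is continuous and nondecreasing. It follows that $\Prob(\tau'\leq T)\to0$ and that $D(T)\to0$ in probability. Finally, \eqref{eq:closure} and \eqref{eq:resp1} give, for every $t\leq T$,
\[
\var\hat g_N(t)\leq\E|\hat g_N(t)-G_t(\bfb)|^2\leq CR^2N^{-1}\log^3N+C\,\E\min\{1,D(T)^2\}.
\]
The right side does not depend on $t$ and tends to zero.
\end{proof}

\end{document}
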